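# A Ball of Matrices on Which the Partial Cholesky Factorization Finds Exponentially Little Negative Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

The partial Cholesky factorization of Forsgren, Gill and Murray gives a direction whose curvature may be only about $4^{-n_1}$ times the smallest eigenvalue, where $n_1$ is the number of accepted pivots. We determine, within factors polynomial in the dimension, how much of this loss can survive perturbation of the matrix. All results assume exact arithmetic and a fixed pivot tolerance.

For large $k$ we construct a matrix $H$ of order $2k+3$ whose smallest eigenvalue is just below $-1$. For *every* symmetric $E$ with $\|E\|\le1$, the factorization of $H+E$ accepts $k$ pivots, and no direction obtained from the final Schur complement by back-substitution has curvature below $-2k^{14}2^{-k}$.

The norm of $H$ is very large, and a large norm is necessary. More generally, for $c\le 1-1/k$ with $(1+c)^k\ge k^{14}$, norm at most $k^{14}(1-c)^{-k}$ suffices to keep the magnitude of the negative curvature below $k^{14}(1+c)^{-k}$. A new bound for randomly shifted matrices shows that this tradeoff is optimal up to polynomial factors.

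**Keywords:** modified Newton method, negative curvature, Cholesky factorization, diagonal pivoting, smoothed analysis

## 1. Introduction

A linesearch method that seeks second-order critical points of a smooth function needs directions of negative curvature that are comparable to the best available (see Moré and Sorensen [MS79]). Forsgren, Gill and Murray [FGM93] obtain such a direction $d$ from a Cholesky factorization with diagonal pivoting that is stopped at the first unacceptable pivot. For a symmetric matrix $M$ with a negative eigenvalue, we write

$$\omega(M)=-\frac{d^TMd}{d^Td}$$

for the amount of negative curvature that their algorithm finds. They prove that $\omega(M)$ is at least of order $4^{-n_1}|\lambda_{\min}(M)|/n$, where $n_1$ is the number of accepted pivots. An example derived from those of Kahan [Kah66] and Higham [Hig90] shows that the factor $4^{-n_1}$ can occur.

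Nothing like this loss appears in the experiments of [FGM93]. It is natural to suspect that it is confined to a thin set of matrices, since it requires a pivot block that is very nearly singular. Any *fixed* block can be moved away from singularity by a small shift. However, the algorithm chooses the block, and the choice depends on the perturbation.

We show that diagonal pivoting can be made to cancel every perturbation whose norm is at most about $|\lambda_{\min}|$. The exponential loss then occurs throughout a ball that reaches almost to the cone of positive-semidefinite matrices. On this ball, it does not help to choose a better vector from the Schur complement, or to use the stronger pivot tests suggested in [FGM93, Section 4].

We also determine the size of the loss for balls of smaller radius. Define

$$\Phi_k(\kappa)=\bigl(2-\kappa^{-1/k}\bigr)^k\qquad(\kappa\ge1),$$

with $\Phi_0=1$. Let $0<\tau\le-\lambda_{\min}(H)$. Up to polynomial factors, the amount of curvature that can be guaranteed after a perturbation of norm at most $\tau$ is

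$$\max\Bigl\{\frac{\tau}{\Phi},\ \frac{|\lambda_{\min}(H)|}{\Phi^2}\Bigr\},\qquad \Phi=\Phi_{n_1}(\|H\|/\tau).\tag{1.1}$$

A random multiple of the identity achieves (1.1), and in the worst case no perturbation does better. The factor $4^{-n_1}$ is recovered as $\tau\to0$. Precise statements are given in Section 3.

The study of elimination under random perturbations is part of smoothed analysis (see Sankar, Spielman and Teng [SST06]). Recent work on pivoting, such as Shah and Urschel [SU26] and Spielman and Yu [SY26], concerns element growth in Gaussian elimination. Gu and Miranian [GM04] avoid Kahan's example for positive-definite matrices by making further interchanges, which changes the algorithm. We know of no earlier sharp result on the curvature found by the partial Cholesky factorization under perturbation.

Our construction uses two known ideas. One is Kahan's matrix. The other is that an expansion in a base less than two tolerates inaccurate comparisons, as in the analog-to-digital converters of Daubechies *et al.* [DDGV06].

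Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $e_j$ is a coordinate vector.

## 2. The partial Cholesky factorization of a perturbed matrix

Fix a tolerance $\nu\in(0,1)$, and let $M$ be a symmetric matrix of order $n$ with a negative eigenvalue. Each step of the algorithm proposes a largest diagonal of the current Schur complement, with ties broken arbitrarily. The proposal is accepted if it is positive and at least $\nu$ times the magnitude of every other element in its row. The first refusal ends the factorization.

If the indices are numbered in pivot order, the result is

$$M=LBL^T,\qquad B=\operatorname{diag}(b_1,\dots,b_{n_1},B_2).$$

Here $L$ is unit lower triangular, $|l_{ij}|\le1/\nu$, and the last $n-n_1$ columns of $L$ are those of the identity. Let $y_j$ be column $j$ of $L^{-T}$, and let $Y$ consist of the last $n-n_1$ of these columns. Then

$$y_j=e_j-\sum_{i<j,\ i\le n_1}l_{ji}y_i,\qquad My_j=b_jLe_j\ \ (j\le n_1),\qquad MY=\begin{pmatrix}0\\B_2\end{pmatrix},\tag{2.1}$$

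and $Y^TMY=B_2$. The directions obtainable from $B_2$ by back-substitution form the range of $Y$.

Let $\rho$ be the largest magnitude of an element of $B_2$. The direction $d$ is a multiple of $Yv$, where $v$ is $e_i$ or $(e_i\pm e_j)/\sqrt2$, according to the position of that element. It is shown in [FGM93, (2.10)–(2.12)] that

$$v^TB_2v\le-(1-\nu)\rho\qquad\text{and}\qquad\rho\ge|\lambda_{\min}(M)|/n.\tag{2.2}$$

### 2.1. A bound in terms of the condition number

The derivative of $\log\Phi_k$ with respect to $\log\kappa$ lies in $[0,1]$, and $\Phi_k(1)=1$. Hence, for $C\ge1$,

$$\Phi_k(\kappa)\le\min\{\kappa,2^k\},\qquad\Phi_k(\kappa)\le\Phi_k(C\kappa)\le C\,\Phi_k(\kappa).\tag{2.3}$$

**Lemma 2.1.** *Let $M$ be nonsingular with a negative eigenvalue. Put $\delta=1/\|M^{-1}\|$ and $\Phi=\Phi_{n_1}(\|M\|/\delta)$. Then*

$$\omega(M)\ge\frac{\nu^4(1-\nu)}{2n^4}\max\Bigl\{\frac{\delta}{\Phi},\ \frac{|\lambda_{\min}(M)|}{\Phi^2}\Bigr\}.$$

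**Proof.** Write $k=n_1$. We first show that

$$\|y_j\|\le\sqrt n\,\Phi/\nu\qquad(1\le j\le k).\tag{2.4}$$

Take any $c\in(0,1)$ with $\|M\|/\delta\le(1-c)^{-k}$, and put $a=(1-c)/(2c)$. The function $(1+t)(1-t^2)^a$ attains its maximum over $[0,1]$ at $t=c$. Call this maximum $\psi$, and note that $\psi\ge1$. We claim that

$$\|y_j\|\le\psi^{j-1}(b_1/b_j)^a.\tag{2.5}$$

This holds for $j=1$. For larger $j$, let $R_i$ be diagonal $j$ of the Schur complement at the start of step $i$. Then $R_{i+1}=R_i-l_{ji}^2b_i$, and diagonal pivoting gives $b_j=R_j\le R_i\le b_i$ for $i\le j$. Thus $c_i=(1-R_{i+1}/R_i)^{1/2}$ satisfies $|l_{ji}|\le c_i<1$. The definition of $\psi$ gives $(1+c_i)R_i^{-a}\le\psi R_{i+1}^{-a}$, so that

$$|l_{ji}|\,b_i^{-a}\le c_iR_i^{-a}\le\psi R_{i+1}^{-a}-R_i^{-a}.$$

By (2.1) and induction,

$$\|y_j\|\le1+b_1^a\sum_{i<j}\bigl(\psi^iR_{i+1}^{-a}-\psi^{i-1}R_i^{-a}\bigr)=1+\psi^{j-1}(b_1/b_j)^a-(b_1/R_1)^a,$$

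which proves (2.5).

The second identity in (2.1) gives $\delta\|y_j\|\le b_j\sqrt n/\nu$. Combining this with (2.5) and $b_1\le\|M\|$, we obtain

$$\|y_j\|^{1+a}\le\psi^k\Bigl(\frac{\sqrt n\,\|M\|}{\nu\delta}\Bigr)^a\le(1+c)^{k(1+a)}\Bigl(\frac{\sqrt n}{\nu}\Bigr)^a.$$

Hence $\|y_j\|\le(1+c)^k\sqrt n/\nu$, and taking the infimum over $c$ gives (2.4).

By (2.1) and (2.4), every column of $Y$ has norm at most $n^{3/2}\Phi/\nu^2$. Therefore $y=Yv$ satisfies

$$\|y\|\le\sqrt2\,n^{3/2}\Phi/\nu^2\qquad\text{and}\qquad\delta\|y\|\le\|B_2v\|\le\sqrt{2n}\,\rho.$$

From (2.2), $\omega(M)\ge(1-\nu)\rho/\|y\|^2$. The two bounds of the lemma follow on using $\rho\ge\delta\|y\|/\sqrt{2n}$ and $\rho\ge|\lambda_{\min}(M)|/n$, respectively. ∎

### 2.2. Construction of the example

The example depends on a large integer $k$ and on parameters $c>0$ and $\ell\ge0$. Put $\beta=1+c$, and assume that

$$c\le1-1/k\qquad\text{and}\qquad\varepsilon:=k^{14}\beta^{-k}\le1.\tag{2.6}$$

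The second condition implies $c\ge1/k$. All constants implied by $O(\cdot)$, and the meaning of "large $k$", depend only on $\nu$.

Let $m=1-1/k$ and $\tilde\beta=(1+mc)^2/\beta$, so that $1\le\tilde\beta\le\beta$. Define

$$\gamma_j=\frac{k^3\beta^{j+1}}{c^2}\Bigl(\frac{\tilde\beta}{2}-\frac1{4k}\Bigr),\qquad\zeta=\sqrt k\,\gamma_k,\qquad\Delta=k^{11}\beta^k.$$

These numbers satisfy

$$\tfrac14k^3\beta^j\le\gamma_j\le2k^5\beta^j,\qquad\gamma_{j+1}=\beta\gamma_j,\qquad\zeta=O(k^{-5}\Delta).\tag{2.7}$$

Set $\alpha_{k+1}=0$, and for $j=k,\dots,1$ define

$$\alpha_j=\frac{\alpha_{j+1}+\Delta}{1-c^2},\qquad\theta_j=\Bigl(\frac{\alpha_j-\frac12k^3\beta^j}{\alpha_j+\gamma_j-\frac12m^2k^3\beta^j}\Bigr)^{1/2}.\tag{2.8}$$

For large $k$ we have $\alpha_j\ge\Delta$ and $\frac12\le\theta_j\le1$.

Let $n=2k+3$ and $q=k+1$. Label the coordinates $0,\ 1,1',\ \dots,\ k,k',\ q,q'$, and call $\{j,j'\}$ *pair $j$*. Starting from $t_q(x)=x_q$, define linear forms for $j=k,\dots,1$ by

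$$t_j(x)=t_{j+1}(x)+x_j+m\theta_jx_{j'},\qquad r_j(x)=x_j+\theta_jx_{j'}-c\,t_{j+1}(x).$$

Let $\Gamma$ be the diagonal matrix with $\gamma_j\theta_j^2$ in position $j'$ for $1\le j\le k$, and zeros elsewhere. The symmetric matrices $N$ and $H$ are defined by

$$x^TNx=\zeta\Bigl(\frac\nu2x_{q'}^2+2x_qx_{q'}-2x_q^2\Bigr)+(3-\ell)x_0^2-2\ell x_q^2,$$

$$x^THx=\sum_{j=1}^k\alpha_jr_j(x)^2+x^T(\Gamma+N-I)x.\tag{2.9}$$

Without the primed variables, the sum in (2.9) is the quadratic form of Kahan's example, with $\Delta$ serving to break ties. Variable $j'$ is a close copy of variable $j$ that carries some extra positive curvature. The scaling $\theta_j$ makes the algorithm prefer the copy when too much negative curvature has accumulated. The matrix $N$ stops the factorization after $k$ steps, and $\ell$ adjusts the smallest eigenvalue. The main case is $\ell=0$.

### 2.3. Computation of the pivots

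Fix a symmetric $E$ with $\|E\|\le1$, and put

$$M=H+E,\qquad W=I-E,\qquad G=\Gamma-W.$$

Then $W$ is positive semidefinite, $\|W\|\le2$, and

$$x^TMx=\sum_{j=1}^k\alpha_jr_j(x)^2+x^T(G+N)x.$$

Let $1\le j\le k+1$, and suppose that pivot $i$ has been taken from pair $i$ for every $i<j$. We call the other indices of these pairs *skipped*, and all remaining indices *waiting*. For $i<j$, put

$$(w_i,m_i)=\begin{cases}(e_i,\ 1)&\text{if the pivot was }i,\\(e_{i'}/\theta_i,\ m)&\text{if the pivot was }i',\end{cases}\qquad\beta_i=1+cm_i.$$

Then $(1-\frac1{2k})\beta\le\beta_i\le\beta$, so a product of $s\le k$ of the $\beta_i$ lies between $\frac12\beta^s$ and $\beta^s$. Starting from $u_1=0$, define

$$p_i=w_i+m_iu_i,\qquad u_{i+1}=\beta_iu_i+cw_i.\tag{2.10}$$

The vector $u_i$ is supported on the first $i-1$ pivots.

If $x$ vanishes on pairs $1,\dots,i-1$, then

$$r_l\bigl(x+t_i(x)u_i\bigr)=0\quad(l<i),\qquad t_1\bigl(x+t_i(x)u_i\bigr)=\beta_1\cdots\beta_{i-1}\,t_i(x).\tag{2.11}$$

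This is trivial for $i=1$. To pass from $i$ to $i+1$, apply it to $\tilde x=x+c\,t_{i+1}(x)w_i$, which satisfies $r_i(\tilde x)=0$ and $t_i(\tilde x)=\beta_it_{i+1}(x)$. Taking $x=w_i$ in (2.11) shows that $r_l(p_i)$ is one for $l=i$ and zero otherwise.

The pivot choices are governed by the scalars

$$\chi_i=-\frac{u_i^TGu_i}{k^3\beta^i}.$$

Let $S_j$ be the Schur complement at the start of step $j$, and let $K_j$ be the matrix of the form $\sum_{l=j}^k\alpha_lr_l(x)^2$.

**Lemma 2.2.** *Suppose in addition that $0\le\chi_i\le1$ for all $i\le j$, and that $k$ is large.*

(a) *Every element of $S_j$ in a skipped row is $O(\gamma_j)$.*

(b) *For waiting indices $g$ and $h$,*

$$(S_j)_{gh}=(K_j+\Gamma+N)_{gh}-k^3\beta^j\chi_j\,t_j(e_g)\,t_j(e_h)+O(\beta^j).$$

(c) *If $j=k+1$, the pivot block has an eigenvalue of size $O(k^{13}\beta^{-k})$, and the column of $Y$ with index $q$ satisfies $\|y_q\|^2\ge\beta^{2k}/(9n)$.*

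**Proof.** Since $\|w_i\|\le2$, the recurrence (2.10) gives $\|u_l\|\le2(\beta^{l-1}-1)$. For $i\le l\le j$ it also gives

$$u_l=\beta_i\cdots\beta_{l-1}u_i+z,\qquad\|z\|\le2\beta^{l-i},$$

where $z$ and $u_i$ have disjoint supports. As $\Gamma$ is diagonal,

$$u_i^TGu_l=\beta_i\cdots\beta_{l-1}\,u_i^TGu_i-u_i^TWz=O(\gamma_l).$$

Component $i'$ of $\Gamma u_l$ vanishes for $i\ge l$, and lies between $0$ and $\gamma_i\beta^{l-i}=\gamma_l$ for $i<l$. So every component of $Gu_l$ is $O(\gamma_l)$.

Let $\mathcal V$ consist of $u_1,\dots,u_j$ and the coordinate vectors of pairs $1,\dots,j-1$. It follows that

$$x^TGx'=O(\gamma_j)\quad\text{if }x\in\mathcal V\text{ and }x'\text{ is in }\mathcal V\text{ or is any coordinate vector.}\tag{2.12}$$

Let $Z=(p_1\ \cdots\ p_{j-1})$, and let $\hat Y$ have the columns

$$\hat y_g=\begin{cases}e_g+t_j(e_g)u_j&\text{if }g\text{ is waiting},\\e_g+t_i(e_g)u_i-r_i(e_g)p_i&\text{if }g\text{ was skipped in pair }i.\end{cases}$$

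By (2.11), $r_l(\hat y_g)=0$ for $l<j$. For $l\ge j$ we have $r_l(\hat y_g)=r_l(e_g)$.

The columns of $Z$ span the pivot coordinates, and $\hat y_g-e_g$ lies in that span. The change of basis to $(Z\ \hat Y)$ therefore leaves the Schur complement unchanged. With $D=\operatorname{diag}(\alpha_1,\dots,\alpha_{j-1})$, we obtain

$$S_j=K_j+N+\hat Y^TG\hat Y-\hat Y^TGZ\,(D+Z^TGZ)^{-1}Z^TG\hat Y,\tag{2.13}$$

where $K_j$ and $N$ are restricted to the unpivoted indices.

By (2.12), all elements of $Z^TGZ$ and $Z^TG\hat Y$ are $O(\gamma_j)$. Thus $\|(D+Z^TGZ)^{-1}\|\le2/\Delta$, and each element of the last term in (2.13) is $O(k\gamma_j^2/\Delta)=O(\beta^j)$.

The skipped rows of $K_j$ and $N$ vanish, so (2.12) gives (a). For waiting indices we have $e_g^T\Gamma u_j=0$, and hence

$$\hat y_g^TG\hat y_h=\Gamma_{gh}+t_j(e_g)\,t_j(e_h)\,u_j^TGu_j+O(\beta^j).$$

This gives (b).

Now let $j=k+1$, and note that $|t_1(x)|\le\sqrt n\,\|x\|$ for all $x$. The vector $p_k$ is supported on the pivots. Since $\alpha_k\le k\Delta$, it satisfies

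$$p_k^TMp_k=\alpha_k+O(\gamma_k)=O(k^{12}\beta^k).$$

Also $t_1(p_k)\ge\beta^k/8$ by (2.11), so its Rayleigh quotient is $O(k^{13}\beta^{-k})$.

Finally,

$$y_q=\hat y_q-Z(D+Z^TGZ)^{-1}Z^TG\hat y_q.$$

The coefficients of the $p_i$ in this expression have absolute sum $O(k\gamma_k/\Delta)=O(k^{-5})$. By (2.11), $t_1(\hat y_q)\ge\beta^k/2$ and $0\le t_1(p_i)\le\beta^k$. Hence $t_1(y_q)\ge\beta^k/3$, which completes the proof of (c). ∎

The next lemma shows that diagonal pivoting itself keeps $\chi_j$ in $[0,1]$, whatever $E$ may be.

**Lemma 2.3.** *For large $k$, step $j$ accepts a pivot from pair $j$ for each $j\le k$, and $0\le\chi_j\le1$ for each $j\le k+1$. If $\ell=0$, each of these pivots exceeds $\nu$ times the magnitude of every element of $S_j$.*

**Proof.** We use induction, with the additional assertion that $\chi_j\ge1/(8k)$ once a primed pivot has been taken. Initially $\chi_1=0$. Assume the assertions up to the start of step $j\le k$. Then Lemma 2.2 applies, with constants that do not depend on $j$.

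By (2.8), diagonal $l$ of $K_j$ is

$$c^2(\alpha_j+\dots+\alpha_{l-1})+\alpha_l=\alpha_j-(l-j)\Delta\qquad(j\le l\le k+1).$$

Diagonal $l'$ is no larger, and all other diagonals are zero. Hence $(S_j)_{jj}=\alpha_j+O(\zeta)$, while every diagonal of $S_j$ outside pair $j$ is at most $\alpha_j-\Delta+O(\zeta)$. By (2.7), the proposed pivot belongs to pair $j$.

Since $K_j$ is positive semidefinite, its elements are at most $\alpha_j$ in magnitude. Every element of $S_j$, except possibly diagonals $0$ and $q$, is therefore at most $\alpha_j+O(\zeta)$ in magnitude. When $\ell=0$ there are no exceptions. As $\nu<1$ and $\zeta/\alpha_j=O(k^{-5})$, the pivot is accepted, and the last assertion of the lemma holds.

It remains to see which member of the pair is chosen. By Lemma 2.2(b) and the definition of $\theta_j$,

$$\begin{aligned}(S_j)_{j'j'}-(S_j)_{jj}&=\theta_j^2\bigl(\alpha_j+\gamma_j-m^2k^3\beta^j\chi_j\bigr)-\bigl(\alpha_j-k^3\beta^j\chi_j\bigr)+O(\beta^j)\\&=(1-m^2\theta_j^2)\,k^3\beta^j\bigl(\chi_j-\tfrac12\bigr)+O(\beta^j),\end{aligned}$$

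where $1-m^2\theta_j^2\ge1/k$. From (2.10),

$$u_{j+1}^TGu_{j+1}=\beta_j^2\,u_j^TGu_j+c^2w_j^T\Gamma w_j+O(\beta^j).$$

The number $w_j^T\Gamma w_j$ is $0$ for pivot $j$ and $\gamma_j$ for pivot $j'$. There are thus two cases:

$$\begin{aligned}&\text{pivot }j:&&\chi_j\le\tfrac12+O(k^{-2}),&&\chi_{j+1}=\beta\chi_j+O(k^{-3});\\&\text{pivot }j':&&\chi_j\ge\tfrac12-O(k^{-2}),&&\chi_{j+1}=\tilde\beta\bigl(\chi_j-\tfrac12\bigr)+\tfrac1{4k}+O(k^{-3}).\end{aligned}\tag{2.14}$$

Since $\tilde\beta\le\beta\le2-1/k$ and $\chi_j\le1$, both cases give $\chi_{j+1}\le1-1/(4k)+O(k^{-2})\le1$.

For the lower bound, pivot $j'$ gives $\chi_{j+1}\ge1/(4k)-O(k^{-2})\ge1/(8k)$. If the pivot is $j$ and an earlier pivot was primed, then $c\ge1/k$ gives

$$\chi_{j+1}\ge\chi_j+\frac1{8k^2}-O(k^{-3})\ge\frac1{8k}.$$

If no pivot has been primed, then $\Gamma u_{j+1}=0$, and $\chi_{j+1}\ge0$ because $W$ is positive semidefinite. ∎

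The recurrence (2.14) is a perturbed form of the map that generates the digits of an expansion in base $\beta$. The choices between $j$ and $j'$ are the digits.

## 3. Theoretical results

Our main result is the following.

**Theorem 3.1.** *For each $\nu\in(0,1)$ there is a $k_0$ with the following property. Let $k\ge k_0$, let $c$ satisfy (2.6), and let $\ell\ge0$. Then the matrix $H$ of order $2k+3$ defined by (2.9) satisfies*

$$\|H\|\le k^{14}(1-c)^{-k}+2\ell,\qquad\max\{1,\ell-2\}\le-\lambda_{\min}(H)\le1+\varepsilon+2\ell,$$

*where $\varepsilon=k^{14}(1+c)^{-k}$. Moreover, for every symmetric $E$ with $\|E\|\le1$:*

(a) *The matrix $H+E$ has a negative eigenvalue, its factorization accepts exactly $k$ pivots, and*

$$\omega(H+E)\le k^7\bigl((1+c)^{-k}+\ell\,(1+c)^{-2k}\bigr).$$

(b) *If $\ell=0$, every $y$ in the range of $Y$ satisfies*

$$y^T(H+E)y\ge-\varepsilon\,y^Ty.$$

*This remains true if each pivot is also required to exceed $\nu$ times the largest magnitude on the diagonal of the Schur complement, or in the whole Schur complement.*

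**Proof.** The bounds on $H$ are proved in Lemma A.1. That lemma also gives $\lambda_{\min}(H)<-1$, so $M=H+E$ has a negative eigenvalue.

By Lemma 2.3, the first $k$ pivots are accepted. By Lemma 2.2, each element of $S_{k+1}$ differs from the corresponding element of $N$ by $O(\gamma_k)=O(\zeta/\sqrt k)$. The largest diagonal therefore has index $q'$ and value $\nu\zeta/2+O(\gamma_k)$. Its row contains the element $\zeta+O(\gamma_k)$, so it is refused and $n_1=k$.

The element of $B_2=S_{k+1}$ of largest magnitude is diagonal $q$, which equals $-2\zeta-2\ell+O(\gamma_k)$. Thus $d$ is a multiple of $y_q$, and Lemma 2.2(c) gives

$$\omega(M)\le9n(3\zeta+2\ell)\beta^{-2k}.$$

Since $\zeta\le2k^{11/2}\beta^k$, this proves (a).

Let $\ell=0$. By Lemma 2.3, the stronger tests give the same factorization. By Lemma 2.2(c), there is a unit vector $u$, supported on the pivots, with $0<\mu:=u^TMu\le\varepsilon/4\le1/4$.

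Let $y$ be a unit vector in the range of $Y$ with $y^TMy=-\sigma<0$. By (2.1), $u^TMy=0$. Choose $(a,b)\ne(0,0)$ so that $x=au+by$ satisfies $t_1(x)=0$. Lemma A.1 gives $x^TMx\ge\|x\|^2$, and so

$$(|a|-|b|)^2\le\|x\|^2\le a^2\mu-b^2\sigma.$$

It follows that $a\ne0$ and $|b|\ge(1-\sqrt\mu)|a|\ge|a|/2$. Since $b^2\sigma\le a^2\mu$, we conclude that $\sigma\le4\mu\le\varepsilon$. ∎

The choice $c=1-1/k$ gives $\varepsilon\le2k^{14}2^{-k}$. When $\ell=0$, the radius of the ball is essentially as large as possible, because $H+(1+\varepsilon)I$ is positive semidefinite. Every matrix in the concentric ball of radius $\frac12$ has an eigenvalue below $-\frac12$.

We now show that the example is extremal.

**Theorem 3.2.** *Fix $\nu\in(0,1)$.*

(a) *Let $H$ be any symmetric matrix of order $n$, let $0<\tau\le-\lambda_{\min}(H)$, and let $0<\eta<1$. If $\sigma$ is uniformly distributed on $[0,\tau]$, then with probability at least $1-\eta$,*

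$$\omega(H-\sigma I)\ge\frac{\nu^4(1-\nu)\eta^2}{32n^6}\max\Bigl\{\frac\tau\Phi,\ \frac{|\lambda_{\min}(H)|}{\Phi^2}\Bigr\}.$$

*Here $\Phi=\Phi_{n_1}(\|H\|/\tau)$, and $n_1$ is the number of pivots accepted for $H-\sigma I$.*

(b) *Let $k\ge k_0$ and $1\le\Lambda\le\kappa$, and suppose that $\Phi_k(\kappa)\ge2k^{14}$. There is a symmetric $H$ of order $2k+3$ with*

$$\|H\|\le2k^{14}\kappa,\qquad\Lambda\le-\lambda_{\min}(H)\le8\Lambda,$$

*such that every symmetric $E$ with $\|E\|\le1$ gives $n_1=k$ and*

$$\omega(H+E)\le14k^7\max\Bigl\{\frac1{\Phi_k(\kappa)},\ \frac\Lambda{\Phi_k(\kappa)^2}\Bigr\}.$$

**Proof.** (a) With probability at least $1-\eta$, the distance $\delta$ from $\sigma$ to the spectrum of $H$ is at least $\eta\tau/(2n)$. The matrix $M=H-\sigma I$ satisfies $\|M\|\le2\|H\|$ and $\lambda_{\min}(M)\le\lambda_{\min}(H)$. By (2.3), $\Phi_{n_1}(\|M\|/\delta)\le(4n/\eta)\Phi$. Now apply Lemma 2.1.

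(b) Take $c=\min\{1-\kappa^{-1/k},\,1-1/k\}$ and $\ell=\Lambda+2$. Then $(1-c)^{-k}\le\kappa$. Since $(2-1/k)^k\ge2^{k-1}$, we also have $(1+c)^k\ge\frac12\Phi_k(\kappa)$. Hence (2.6) holds, and the assertions follow from Theorem 3.1. ∎

In part (b), (2.3) gives $\Phi_k(\|H\|)\le2k^{14}\Phi_k(\kappa)$. The two parts therefore agree within a factor polynomial in $k$ when $\tau=1$, and other radii follow by scaling. In the excluded range $\Phi<2k^{14}$, part (a) already guarantees an inverse-polynomial fraction of $|\lambda_{\min}(H)|$. This is the sense in which (1.1) is sharp.

## 4. Discussion

Since $\Phi_k(\kappa)\le\kappa$, Lemma 2.1 shows that an exponential loss requires the whole matrix, and not only its pivot block, to be exponentially ill-conditioned. This is consistent with the experiments of [FGM93], where the eigenvalues were drawn from a uniform distribution. The example of [FGM93] has norm $O(n)$ and smallest eigenvalue near $-1$. By Theorem 3.2(a), a random shift of inverse-polynomial size removes its exponential loss with high probability.

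For the same reason, the ball of Theorem 3.1 is large relative to $|\lambda_{\min}(H)|$ but must be small relative to $\|H\|$. The relevant setting is a Hessian that is the sum of a very large convex part and a moderate nonconvex part.

In that setting, a change of iterate need not remove the loss. Take $\ell=0$ and

$$f(x)=\tfrac12x^THx+\tfrac14\|x\|^4.$$

The origin is a saddle point, and the minimizers satisfy $1\le\|x\|^2\le1+\varepsilon$. At every point with $\|x\|^2\le\frac16$, the Hessian has an eigenvalue below $-\frac12$, yet $\omega(\nabla^2f(x))\le\varepsilon$. We do not claim a lower bound on the number of modified Newton iterations, which also depends on the gradient and the linesearch.

Failed Cholesky factorizations are also used to raise lower bounds on $-\lambda_{\min}(H)$, as in the trust-region algorithm of Moré and Sorensen [MS83]. Suppose that we start from $\sigma_0=0$, compute $d$ from the partial factorization of $H+\sigma_iI$, and set $\sigma_{i+1}=-d^THd/d^Td$. For the matrix above, at least $1/(2\varepsilon)$ factorizations are needed to reach $\sigma_i\ge\frac12$, even if $d$ is the best vector in the range of $Y$. Safeguards such as bisection avoid this behavior.

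The results have three limitations. They concern the rule that selects a largest diagonal. They are sharp in terms of $n_1$; in terms of $n$ the example gives about $2^{-n/2}$, and we do not know the best exponent. Finally, the powers of $k$ have not been optimized, and the example is intended as an asymptotic one.

## 5. Summary

In exact arithmetic and for a fixed pivot tolerance, the exponential loss of curvature in the partial Cholesky factorization can persist on a ball of radius nearly $|\lambda_{\min}(H)|$, provided that $\|H\|/|\lambda_{\min}(H)|$ is exponentially large. With no restriction on the norm, perturbations of this size improve the worst-case factor from $4^{-n_1}$ to $2^{-n_1}$ and no further, apart from polynomial factors. Formula (1.1) gives the corresponding answer for smaller radii and bounded norms.

## A. Eigenvalues of $H$

**Lemma A.1.** *Let $H$ be defined by (2.9), with $k$ large and (2.6) satisfied. Then*

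$$\|H\|\le k^{14}(1-c)^{-k}+2\ell,\qquad-1-\varepsilon-2\ell\le\lambda_{\min}(H)\le2-\ell,\qquad\lambda_{\min}(H)<-1.$$

*If $\ell=0$, then $x^THx\ge2\|x\|^2$ whenever $t_1(x)=0$.*

**Proof.** The matrix $K_1$ is positive semidefinite, and its diagonals are at most

$$\alpha_1\le k\Delta(1-c^2)^{-k}=k^{12}(1-c)^{-k}.$$

Hence $\|H\|\le n\alpha_1+O(\zeta)+2\ell$, which gives the first bound.

The vector $e_0$ shows that $\lambda_{\min}(H)\le2-\ell$. Next, take $x_q=1$, set $x_0$ and all primed coordinates to zero, and choose $x_k,\dots,x_1$ so that every $r_j(x)$ vanishes. Then $x^T(H+I)x=-2\zeta-2\ell<0$, so $\lambda_{\min}(H)<-1$.

The terms in $\ell$ change $H$ by a matrix of norm $2\ell$, so we may now assume that $\ell=0$. For arbitrary $x$, write

$$Q=\sum_{j=1}^k\bigl(\alpha_jr_j^2+\gamma_j\theta_j^2x_{j'}^2\bigr),\qquad s=x_{q'}+\frac2\nu x_q,\qquad\xi_j=r_j-\frac{\theta_jx_{j'}}k.$$

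Completing the square gives

$$x^T(H+I)x=Q+\tfrac12\nu\zeta s^2+3x_0^2-(2+2/\nu)\zeta x_q^2.$$

From the definitions and the inequality $\gamma_j\le\alpha_j/k^2$,

$$t_j=\beta t_{j+1}+\xi_j,\qquad\sum_{j=1}^k\gamma_j\xi_j^2\le\frac{2Q}{k^2}.\tag{A.1}$$

Thus $x_q=\beta^{-k}\bigl(t_1-\sum_j\beta^{j-1}\xi_j\bigr)$. Since $\gamma_k\beta^{2(j-1-k)}\le\gamma_j$, the Cauchy–Schwarz inequality gives

$$\gamma_kx_q^2\le2\gamma_k\beta^{-2k}t_1^2+2k\sum_j\gamma_j\xi_j^2\le4k^5\beta^{-k}t_1^2+\frac{4Q}k.$$

As $\zeta=\sqrt k\,\gamma_k$, it follows for large $k$ that

$$x^T(H+I)x\ge\tfrac12Q+\tfrac12\nu\zeta s^2+3x_0^2-k^6\beta^{-k}t_1^2.\tag{A.2}$$

Together with $t_1^2\le n\|x\|^2$, this proves $\lambda_{\min}(H)\ge-1-\varepsilon$.

Finally, let $t_1=0$. By (A.1), $|t_j|\le\sum_i|\xi_i|$, and (2.7) then gives $t_j^2=O(Q/k^4)$ for all $j\le k+1$. Also $\sum_{j\le k}(r_j^2+x_{j'}^2)=O(Q/k^3)$. Since

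$$x_j=r_j-\theta_jx_{j'}+ct_{j+1},\qquad x_q=t_q,\qquad x_{q'}=s-\frac2\nu x_q,$$

we obtain $\|x\|^2-x_0^2=O(Q/k^3+s^2)$. For large $k$, the right-hand side of (A.2) is therefore at least $3\|x\|^2$. ∎
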